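# The Price of Learning Label Correlations: A Sharp Label-Independent Sample Threshold for Correlated Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated logistic model (CorrLog) multiplies independent logistic regressions by a label prior that never sees the instance. We ask whether such a prior can overfit. We prove that it can, but only below a sample size that does not depend on the number of labels. Let $\lambda_1$ and $\epsilon$ be the elastic net parameters of the feature weights, let $\gamma$ be a margin per changed label, and put $H=(\lambda_1\epsilon)^{-2}\log(1+\epsilon^2/\gamma^2)$. The 0-1 error of joint prediction exceeds the empirical margin error by $\mathcal O\big((e^{65H}+1/(\lambda_1\gamma))/\sqrt n\big)$. This holds simultaneously for all label priors, with interactions of any order and strength, and in all dimensions. The exponential is necessary for CorrLog itself. For fixed $\epsilon>0$ and weak regularization, it can fit almost all of $e^{\Omega(H)}$ examples with margin $\gamma$ and still misclassify almost every test example. For a prior fixed in advance, the threshold is polynomial.

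## I. Introduction

Multilabel classification (MLC) predicts $m$ binary labels for each instance. A simple way to couple the labels is to multiply $m$ independent logistic regressions (ILRs) by a function $q(y)$ of the label vector alone. CorrLog [1], [2] takes $\log q$ to be quadratic, and Li et al. [1] train it by pseudo likelihood with an elastic net penalty.

The statistical cost of $q$ is not obvious. It has about $m^2/2$ parameters in CorrLog and $2^m$ in general, enough to store every training label vector. However, it cannot see the instance, so a stored vector can be retrieved only through the regularized logistic regressions. We therefore ask: *when the number of labels is unlimited, how large a training set can a learned label prior overfit?* Existing analyses do not answer this question.

- *By bounding the capacity of the model:* Margin bounds for structured prediction [3]–[6] pay for the interaction weights through their norms and the size or degree of the graph. For example, the high-probability bound of [6] is proportional to the weight norm times the number of factors. For per-label score functions and a fixed loss, the dependence on $m$ has been reduced from polynomial [7] to logarithmic [8]. None of these bounds covers an unrestricted learned prior.

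- *By algorithmic stability:* A bound independent of $m$ is claimed in [1], [2], following [9]. The proof of Theorem 1 in [1], however, bounds a sum of $m(m+1)/2$ squares from below by half the square of the sum. This inequality is false, and so is the resulting generalization bound (Remark 5). The stability bounds of [6] scale with the squared norm of the joint feature vector, which here is of order $m^2$.

- *By covering the instance space:* The robustness method of Xu and Mannor [10] partitions the sample space and pays for the number of cells, which in general grows with the dimensions. Closest to our result is that of Magen and Shamir [11]. They show that Lipschitz functions of a linear map with bounded Frobenius norm have a sample complexity that is size-independent but exponential. In CorrLog the Frobenius norm of the feature weights can be of order $\sqrt m$, so their result does not remove the dependence on $m$.

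### A. Label-Independent Generalization

We measure the margin per changed label, as in [3]. For ILRs this is the smallest of the $m$ binary margins. Our results involve the quantity

$$H=\frac{\log(1+\epsilon^2/\gamma^2)}{\lambda_1^2\epsilon^2}\le\frac1{(\lambda_1\gamma)^2},\tag{1}$$

with $H=(\lambda_1\gamma)^{-2}$ when $\epsilon=0$.

Theorem 2 gives a margin bound of order $n^{-1/2}$ that holds for all label priors at once. It contains neither $m$, nor the feature dimension, nor any norm of the interactions. Theorem 3 shows that its constant $e^{\Theta(H)}$ is attained by the exact CorrLog estimator. Hence the sample size beyond which training margins can be trusted is $e^{\Theta(H)}$ (Theorem 4). For ILRs it is $\mathcal O(1+(\lambda_1\gamma)^{-2})$.

### B. Motivation and Organization

The upper bound starts from the observation that every fitted weight vector is a soft-thresholded, bounded combination of the same instances. All such vectors together can distinguish only $e^{\mathcal O(H)}$ regions of the instance space, and a prior can attach only one confident prediction to each region.

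The lower bound uses the instability of $\ell_1$ penalties on duplicated features, an idea due to Xu, Caramanis and Mannor [12]. In our construction, one example suffices to attach a group of rare labels to a group of labels that recognize its instance.

Table I lists the notation. Section II defines the model, Section III proves the upper bounds, and Section IV constructs the matching example.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $n,\ m,\ D$ | numbers of examples, labels and features |
| $\beta_i,\ \alpha_{ij},\ q$ | feature weights, pairwise weights, label prior |
| $\lambda_1,\lambda_2,\epsilon$ | elastic net parameters |
| $h_i,\ \xi_i$ | field and residual of label $i$ |
| $\mu(x,y)$ | per-label margin |
| $\mathcal R,\ \widetilde{\mathcal R}_\gamma$ | generalization error, empirical margin error |

## II. Correlated Logistic Model

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^D$ and $\mathcal Y=\{-1,1\}^m$. The training examples $(x^{(l)},y^{(l)})$, $1\le l\le n$, are i.i.d. from an arbitrary distribution on $\mathcal X\times\mathcal Y$. We write $\widehat{\mathbb E}$ for the average over them.

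### A. Label Priors and Elastic Net Regularization

A *label prior* is any function $q:\mathcal Y\to(0,\infty)$. The model is

$$p(y\mid x)\propto e^{s(x,y)},\qquad s(x,y)=\sum_{i=1}^m y_i\beta_i^Tx+\log q(y),$$

and it predicts a maximizer of $s(x,\cdot)$. With $\phi(t)=\log(1+e^{-2t})$, we have $-\log p(y_i\mid y_{-i},x)=\phi(y_ih_i)$, where the *field* is

$$h_i=\beta_i^Tx+\frac12\log\frac{q(+1,y_{-i})}{q(-1,y_{-i})}.$$

The derivative of this loss in $h_i$ is $-\xi_i$, where $\xi_i=y_i-\tanh h_i$ is the *residual*. We will use

$$y_i\xi_i=|\xi_i|\in[e^{-2|h_i|},2],\qquad \phi''(t)\ge e^{-2|t|}.\tag{2}$$

Let $\lambda_1,\lambda_2>0$ and $\epsilon\ge0$. We say that $\beta$ is *fitted to* $q$ if it minimizes

$$\sum_{i=1}^m\Big[\widehat{\mathbb E}\,\phi(y_ih_i)+\lambda_1\big(\|\beta_i\|^2+\epsilon\|\beta_i\|_1\big)\Big].\tag{3}$$

CorrLog takes $\log q(y)=\sum_{i<j}\alpha_{ij}y_iy_j$, adds $\lambda_2\sum_{i<j}(\alpha_{ij}^2+\epsilon|\alpha_{ij}|)$ to (3), and minimizes over $\Theta=(\beta,\alpha)$. We denote the minimizer by $\widetilde\Theta$. Its feature weights are fitted to its own learned prior.

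### B. The Per-Label Margin

Define

$$\mu(x,y)=\min_{y'\ne y}\frac{s(x,y)-s(x,y')}{\|y-y'\|_1}.$$

Then $\mu(x,y)>0$ exactly when $y$ is the unique maximizer of the score. For $q\equiv1$ we have $\mu=\min_iy_i\beta_i^Tx$. If $\mu$ and $\mu'$ are defined by weights $\beta$ and $\beta'$ with the same prior, Hölder's inequality gives

$$|\mu(x,y)-\mu'(x',y)|\le\max_i|\beta_i^Tx-\beta_i'^Tx'|.\tag{4}$$

For $\gamma>0$, put

$$\mathcal R=\mathbb P(\mu(x,y)\le0),\qquad\widetilde{\mathcal R}_\gamma=\widehat{\mathbb E}\,\mathbb 1[\mu(x,y)<\gamma].$$

Thus $\mathcal R$ is the probability that some label is predicted wrongly, with ties counted as errors.

## III. Generalization Analysis

We first treat a prior that does not depend on the sample. We then show that, for any prior, the fitted scores are almost constant on the cells of one fixed partition, and derive the bound from this.

### A. Stability with a Fixed Prior

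The following baseline is the stability argument of [9] and [1], applied to one label at a time.

**Theorem 1.** *Let $q$ be fixed before sampling and let $\beta$ be fitted to $q$. With probability at least $1-\delta$,*

$$\mathcal R\le\widetilde{\mathcal R}_\gamma+\frac2{\lambda_1\gamma n}+\Big(\frac4{\lambda_1\gamma}+1\Big)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Problem (3) splits into $m$ problems, each $2\lambda_1$-strongly convex. Replacing one example changes each objective by a $(4/n)$-Lipschitz function, so each $\beta_i$ moves by at most $2/(\lambda_1n)$. By (4), the ramp loss $\min\{1,(1-\mu/\gamma)_+\}$ changes everywhere by at most $b=2/(\lambda_1\gamma n)$.

For a $[0,1]$-valued loss with this property, the expected loss exceeds the empirical loss by at most $b+(2nb+1)\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. This is the replace-one form of [9, Theorem 12]. Finally, the ramp loss lies between $\mathbb 1[\mu\le0]$ and $\mathbb 1[\mu<\gamma]$. ∎

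### B. Robustness with a Learned Prior

Let $\psi$ be coordinatewise soft thresholding at level $\lambda_1\epsilon/2$. This map is odd and 1-Lipschitz. Put $\Sigma=\mathbb E\,xx^T$, so that $\operatorname{tr}\Sigma\le1$, and define

$$\mathcal Z=\Big\{\frac1n\sum_{l=1}^nt_lx^{(l)}:|t_l|\le1\Big\},\qquad\mathcal E=\{\Sigma^{1/2}v:\|v\|\le1\}.$$

The first lemma confines all fitted weights to a set that does not involve $q$.

**Lemma 1.** *If $\beta$ is fitted to any prior, then $\lambda_1\beta_i\in\psi(\mathcal Z)$ for every $i$.*

*Proof.* The optimality condition for $\beta_i$ is
$$\widehat{\mathbb E}[\xi_ix]\in2\lambda_1\beta_i+\lambda_1\epsilon\,\partial\|\beta_i\|_1.$$
Equivalently, $\lambda_1\beta_i=\psi(\frac12\widehat{\mathbb E}[\xi_ix])$. By (2), $\frac12\widehat{\mathbb E}[\xi_ix]\in\mathcal Z$. ∎

Next we replace the random set $\mathcal Z$ by the fixed ellipsoid $\mathcal E$.

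**Lemma 2.** *With probability at least $1-\delta/2$, every point of $\mathcal Z$ is within Euclidean distance*
$$\eta=\frac2{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}$$
*of $\mathcal E$.*

*Proof.* The support function of $\mathcal E$ is $\|\Sigma^{1/2}v\|\ge\mathbb E|v^Tx|$. Hence, for $z\in\mathcal Z$,

$$\operatorname{dist}(z,\mathcal E)=\sup_{\|v\|\le1}\big(v^Tz-\|\Sigma^{1/2}v\|\big)\le\sup_{\|v\|\le1}\big(\widehat{\mathbb E}|v^Tx|-\mathbb E|v^Tx|\big).$$

By symmetrization and contraction [13], the last supremum has mean at most $2\mathbb E\|\frac1n\sum_l\sigma_lx^{(l)}\|\le2/\sqrt n$, where the $\sigma_l$ are independent random signs. Replacing one example changes it by at most $1/n$. McDiarmid's inequality completes the proof. ∎

Since $\psi(\mathcal E)$ is symmetric, $\|v\|_*=\sup_{z\in\mathcal E}\psi(z)^Tv$ is a seminorm. The next lemma adapts the dual Sudakov inequality [14]. We follow its Gaussian translation proof [13, Section 3.3], with an extra rescaling that exploits the $\ell_1$ penalty.

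**Lemma 3.** *The ball $\mathcal X$ has a measurable partition, independent of the sample, into $K\le2e^{130H}$ cells of $\|\cdot\|_*$-diameter at most $\lambda_1\gamma/2$.*

*Proof.* Let $g$ be a standard Gaussian vector, with law $\mathbb G$. By the Sudakov–Fernique inequality [13], a 1-Lipschitz map does not increase the Gaussian width of a set. Therefore

$$\mathbb E\|g\|_*\le\mathbb E\sup_{z\in\mathcal E}z^Tg=\mathbb E\|\Sigma^{1/2}g\|\le1.$$

So $U=\{v:\|v\|_*\le2\}$ satisfies $\mathbb G(U)\ge1/2$.

Put $\kappa=\gamma/\sqrt{\gamma^2+\epsilon^2}$. We claim that $\mathbb G(\kappa U)\ge e^{-2H}/2$. This is clear if $\epsilon=0$. Otherwise, since $|z_d|\le\sqrt{\Sigma_{dd}}$ on $\mathcal E$, the seminorm depends only on the coordinates in
$$J=\{d:\Sigma_{dd}>\lambda_1^2\epsilon^2/4\},$$
and $|J|\le4/(\lambda_1\epsilon)^2$. Rescaling these coordinates gives $\mathbb G(\kappa U)\ge\kappa^{|J|}\mathbb G(U)\ge e^{-2H}/2$.

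Let $\rho=\lambda_1\gamma/4$, and let $x_1,\dots,x_K\in\mathcal X$ have pairwise $\|\cdot\|_*$-distances greater than $\rho$. The sets $(4\kappa/\rho)x_j+\kappa U$ are disjoint. For any symmetric measurable set $V$,

$$\mathbb G(a+V)=e^{-\|a\|^2/2}\int_V\cosh(a^Tv)\,d\mathbb G(v)\ge e^{-\|a\|^2/2}\,\mathbb G(V).$$

It follows that $K\le2\exp(2H+8\kappa^2/\rho^2)$. The inequality $\log(1+t)\ge t/(1+t)$ gives
$$\frac{8\kappa^2}{\rho^2}=\frac{128}{\lambda_1^2(\gamma^2+\epsilon^2)}\le128H.$$
Now take a maximal such family, and assign each point of $\mathcal X$ to the first $x_j$ within $\|\cdot\|_*$-distance $\rho$. ∎

### C. Generalization Bound

Combining the three lemmas gives the main upper bound.

**Theorem 2.** *For any $m$, $D$ and data distribution, the following holds with probability at least $1-\delta$. Simultaneously for every label prior $q$, with $\beta$ fitted to $q$,*

$$\mathcal R\le\widetilde{\mathcal R}_\gamma+e^{65H}\sqrt{\frac2n}+\frac8{\lambda_1\gamma\sqrt n}+\Big(\frac4{\lambda_1\gamma}+1\Big)\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{5}$$

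*In particular, (5) holds for CorrLog with every $\lambda_2$.*

*Proof.* The right side is at least $4\eta/(\lambda_1\gamma)$, so we may assume $\eta<\lambda_1\gamma/4$. Work on the event of Lemma 2, and let $\mathcal X_1,\dots,\mathcal X_K$ be the cells of Lemma 3. By Lemma 1, each $\lambda_1\beta_i$ is within $\eta$ of $\psi(\mathcal E)$. Thus, for $x,x'$ in the same cell,

$$\max_i|\beta_i^T(x-x')|\le\frac{\|x-x'\|_*+2\eta}{\lambda_1}<\gamma.\tag{6}$$

By (4) and (6), a label vector with margin at least $\gamma$ at one point of a cell is the unique prediction throughout that cell. Each cell has at most one such vector.

Let $P_{jy}$ and $\widehat P_{jy}$ be the true and empirical probabilities of $\mathcal X_j\times\{y\}$. Summing over the cells that have such a vector, we obtain

$$\mathcal R-\widetilde{\mathcal R}_\gamma=(1-\widetilde{\mathcal R}_\gamma)-(1-\mathcal R)\le\Phi:=\sum_{j=1}^K\max_y(\widehat P_{jy}-P_{jy})_+.$$

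The variable $\Phi$ does not involve $q$. Bound each maximum by a Euclidean norm and use $\operatorname{Var}\widehat P_{jy}\le P_{jy}/n$. This gives

$$\mathbb E\Phi\le\sum_{j=1}^K\Big(\frac1n\sum_yP_{jy}\Big)^{1/2}\le\sqrt{K/n}.$$

Replacing an example raises one $\widehat P_{jy}$ by $1/n$ and lowers one by $1/n$. Since $\Phi$ is nondecreasing and 1-Lipschitz in each of them, it changes by at most $1/n$. By McDiarmid's inequality,
$$\Phi\le\sqrt{K/n}+\sqrt{\log(2/\delta)/(2n)}$$
with probability at least $1-\delta/2$. A union bound gives (5). ∎

**Remark 1.** Lemma 1 uses only $|\xi_i|\le2$. Theorem 2 therefore also holds for the regularized exact likelihood, whose residuals are $y_i-\mathbb E_p[y_i\mid x]$.

**Remark 2.** Exact inference is not needed either. Take any deterministic decoder of the scores $(\beta_i^Tx)_i$, possibly learned from the sample, such as the max-product algorithm in [1]. Say that $(x,y)$ has margin $\gamma$ if the decoder returns $y$ whenever each score is perturbed by less than $\gamma$. The same proof bounds the error of that decoder.

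**Remark 3.** Norm constraints on the $\beta_i$ cannot replace Lemma 1, even for $q\equiv1$. Let $y=\mathbf 1$ and $x=(e_0+e_a)/\sqrt2$, with $a$ uniform in $\{1,\dots,m\}$. Put $\beta_a=e_0$ if $a$ occurs in the sample and $\beta_a=e_0-2e_a$ otherwise. Every training margin equals $1/\sqrt2$, while $\mathcal R\ge1-n/m$.

## IV. Worst-Case Example

We now show that CorrLog overfits samples of size $e^{\Omega(H)}$. The labels come in groups, each consisting of *detectors* and *rare labels*. A small fraction of noisy examples teaches the detectors of each group to recognize one particular instance. The rare labels of the group follow its detectors only if that instance occurs in the training set.

### A. Construction

Fix $\lambda_2,\epsilon>0$ with $\tau:=\lambda_2\epsilon\le1/20$. Put
$$p=10\tau,\qquad t_0=1/10,\qquad\Gamma=\max(1,\gamma),\qquad\omega=\lambda_1\Gamma^2.$$
Let $L\ge100$ be a constant, chosen below in terms of $\lambda_2$ and $\epsilon$. Asymptotic statements refer to $\omega\to0$ with $L$ fixed and are uniform in $\gamma$. We assume throughout that $\omega$ is sufficiently small. Set

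$$B=L\Gamma,\quad\Delta=\frac{6\gamma}B,\quad k=\big\lfloor(L\lambda_1B)^{-2}\big\rfloor,\quad D=4k,\quad n=\big\lfloor(5\Delta)^{-k/14}\big\rfloor.$$

Since $k\asymp1/(\lambda_1\omega)=\Gamma^2/\omega^2$, we have $k\to\infty$, $1/\lambda_1=o(k)$ and $B=o(\sqrt k)$. Moreover,

$$\log n\ge\frac k{15}\log\frac e{\min(1,\gamma)}.\tag{7}$$

Consequently,

$$\max\{k,\ 1/\lambda_1,\ 1/\gamma,\ e^B\}=n^{o(1)}.\tag{8}$$

**Code words.** For independent uniform angles $\theta_1,\dots,\theta_k$, let

$$v=(2k)^{-1/2}(\cos\theta_j,\ \sin\theta_j,\ -\cos\theta_j,\ -\sin\theta_j)_{j\le k}\in\mathbb R^D.$$

This is a unit vector orthogonal to $u=\mathbf 1/\sqrt D$. Draw $N=n^3$ independent copies $v_1,\dots,v_N$, and put

$$b_a=B(2u+v_a),\qquad x_a=\frac12v_a-\frac{1-\Delta}4u.$$

Then $\|x_a\|<1$ and $\|b_a\|=\sqrt5B$. All coordinates of $b_a$ lie in $(0,2B/\sqrt k]$, and

$$b_a^Tx_{a'}=\frac B2\big(v_a^Tv_{a'}-1+\Delta\big).\tag{9}$$

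For a fresh copy $v$, the inner product $Z=v_a^Tv$ is the average of the cosines of $k$ independent uniform angle differences. In particular, $\mathbb EZ^2=1/(2k)$. Define

$$\chi(z)=1+\tanh\Big(\frac B2(z-1+\Delta)-t_0\Big),\qquad\chi_0=\mathbb E\chi(Z),\qquad\chi_1=\mathbb E[Z\chi(Z)].$$

Reflecting and permuting the angle differences shows that

$$\mathbb E[\chi(Z)v\mid v_a]=\chi_1v_a.\tag{10}$$

Let $\bar\chi=(\mathbb E\chi(Z)^2)^{1/2}$, so that $\chi_0\le\bar\chi$ and $|\chi_1|\le\bar\chi/\sqrt{2k}$. We have $\chi\le2$ everywhere and $\chi(z)\le2e^{-B/2}$ for $z\le1/4$. Also $\mathbb P(Z>1/4)\le8/k$. Hence
$$B\bar\chi\le2Be^{-B/2}+o(1)\le1/L.$$

The following quantities are chosen so that $(b_a,t_0)$ will satisfy the optimality conditions of a detector:

$$r=\frac{\tau-(1-p)\chi_0}p,\qquad\nu=\frac{\lambda_1\epsilon\sqrt D-(1-p)(1-\Delta)\chi_0/4}{pr},$$

$$\zeta_a=\frac Dp\big(4\lambda_1b_a+(1-p)\chi_1v_a\big).$$

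Both $B\bar\chi$ and $\lambda_1B\sqrt k$ are at most $1/L$. Therefore, for large $L$,

$$|r-1/10|+B|\nu|+\|\zeta_a\|_\infty=\mathcal O(1/L),\tag{11}$$

with an implied constant that depends only on $\lambda_2$ and $\epsilon$.

**Distribution.** There are $N$ groups, each with $n^3$ detectors and $n^2$ rare labels. Thus $m=n^6+n^5$.

- With probability $1-p$, the example is *clean*. Its *type* $a$ is uniform in $\{1,\dots,N\}$, and its instance is $x_a$. The labels of group $a$ are $+1$ and all other labels are $-1$.

- With probability $p$, the example is *noisy*. Draw a uniform coordinate $d$ and a uniform sign $\sigma$, and put $x=-\nu u+\sigma e_d/2$. All rare labels are $-1$. Given $(d,\sigma)$, the detectors are independent, and those of group $a$ have mean
$$M_a=\tanh(b_a^Tx-t_0)-r+\sigma\zeta_{a,d}.$$

By (11), $M_a=-\tanh(0.1)-0.1+\mathcal O(1/L)+o(1)$. We fix $L$ so large that, for every choice of code words,

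$$|\nu|\le\frac12,\qquad-\frac14\le M_a\le-\frac16,\qquad\chi_0+\frac p4\big(|r|+\|\zeta_a\|_\infty\big)\le\frac\tau3.\tag{12}$$

In particular, the distribution is well defined.

Let $w_a$ denote the common value of the rare labels of group $a$. For a detector $i$ of this group, define the target residual $\xi_i^*=y_i-\tanh(b_a^Tx+t_0w_a)$.

**Lemma 4.** *With probability $1-o(1)$ over the code words and the sample, the following hold.*

*(a) $v_a^Tv_{a'}\le1-2\Delta$ for all $a\ne a'$.*

*(b) The clean training examples have distinct types, and at most $11\tau n$ training examples are noisy.*

*(c) In every noisy training example, the detectors of every group have average at most $-1/7$.*

*(d) For every group $a$, every detector $i$ in it, and every other detector $j$ in any group,*

$$\big\|\widehat{\mathbb E}[\xi_i^*x]-2\lambda_1b_a-\lambda_1\epsilon\mathbf 1\big\|_\infty\le n^{-1/3},$$

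$$\big|\widehat{\mathbb E}[\xi_i^*w_a]-\tau\big|\le n^{-1/3},\qquad\big|\widehat{\mathbb E}[\xi_i^*y_j]\big|\le\frac\tau3+n^{-1/3}.$$

*Proof.* Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, Markov's inequality gives

$$\mathbb P(Z>1-2\Delta)\le\Big(e^{1/2}\,\mathbb Ee^{-(1-\cos\theta_1)/(4\Delta)}\Big)^k\le\Big(\frac{e\pi\Delta}2\Big)^{k/2}\le n^{-7}.$$

A union bound proves (a). A type repeats with probability at most $n^2/N=1/n$. The rest of (b), and (c), follow from Hoeffding's inequality, (12) and a union bound.

For (d), let $j$ belong to group $a'$, possibly equal to $a$, and condition on $v_a$ and $v_{a'}$. Only the instances and the labels of these two groups matter. Define an *ideal* example as above, except that in the clean case it uses a fresh copy of $v$ and gives both groups the label $-1$.

For an ideal example we have $w_a=-1$. The residual $\xi_i^*$ equals $-\chi(Z)$ in the clean case and has conditional mean $-r+\sigma\zeta_{a,d}$ in the noisy case. By (10),

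$$\begin{aligned}
\mathbb E[\xi_i^*x]&=(1-p)\Big(-\frac{\chi_1}2v_a+\frac{1-\Delta}4\chi_0u\Big)+p\Big(r\nu u+\frac{\zeta_a}{2D}\Big)=2\lambda_1b_a+\lambda_1\epsilon\mathbf 1,\\
\mathbb E[\xi_i^*w_a]&=(1-p)\chi_0+pr=\tau.
\end{aligned}$$

Conditional independence of the detectors and (12) give $|\mathbb E[\xi_i^*y_j]|\le\tau/3$.

In the training set, replace each clean example whose type is $a$, $a'$ or a repeat of an earlier type by an ideal clean example. Since the code words are independent, the result is an i.i.d. ideal sample. Under (b), at most two examples are replaced, so each scalar average moves by at most $8/n$.

All summands lie in $[-2,2]$. By Hoeffding's inequality, an ideal average deviates from its mean by more than $n^{-1/3}/2$ with probability $e^{-\Omega(n^{1/3})}$. There are only polynomially many averages, so (d) follows. ∎

### B. The Learned Model

Assume from now on the conclusions of Lemma 4. Call a group *seen* if its type occurs in the training set. Each seen group forms a *cluster*, and all unseen groups together form one more cluster.

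A cluster $C$ has $m_C\ge n^2$ rare labels and $nm_C$ detectors. Its rare labels agree on every training example, and all its labels agree on every clean training example.

We construct a candidate solution and verify its optimality conditions, as in the primal-dual witness method [15]. Each detector will spread a total weight $t$ evenly over the rare labels of its cluster, which is the grouping effect of the elastic net [16]. For a detector $i$ in group $a$ and cluster $C$, let $(\beta_i^\circ,t_i)$ minimize

$$F_i(\beta,t)=\widehat{\mathbb E}\,\phi\big(y_i(\beta^Tx+tw_a)\big)+\lambda_1\big(\|\beta\|^2+\epsilon\|\beta\|_1\big)+\tau|t|+\frac{\lambda_2t^2}{m_C}.$$

**Lemma 5.** *The point $(\beta_i^\circ,t_i)$ is within Euclidean distance $n^{-1/4}$ of $(b_a,t_0)$.*

*Proof.* All coordinates of $(b_a,t_0)$ are positive, so $F_i$ is differentiable there. By Lemma 4(d) and (8), its gradient has norm at most
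$$\sqrt{D+1}\,n^{-1/3}+2\lambda_2t_0/n^2=n^{-1/3+o(1)}.$$

On the unit ball around this point, all fields have absolute value at most $3B$. Let $\kappa=\min(e^{-6B},\lambda_1)=n^{-o(1)}$. By (2), the second derivative of the smooth part of $F_i$ in a direction $(\dot\beta,\dot t)$ is at least

$$\kappa\,\widehat{\mathbb E}(\dot\beta^Tx+\dot tw_a)^2+2\kappa\|\dot\beta\|^2\ge\kappa\Big(\frac{\dot t^2}2-\|\dot\beta\|^2\Big)+2\kappa\|\dot\beta\|^2.$$

Thus $F_i$ is $(\kappa/2)$-strongly convex on that ball. On the sphere of radius $n^{-1/4}$, it exceeds its value at the center by at least $\frac\kappa4n^{-1/2}-n^{-7/12+o(1)}>0$. By convexity, the minimizer lies inside this sphere. ∎

Define $\Theta^\circ$ as follows. Detector $i$ has feature weight $\beta_i^\circ$, and it has pairwise weight $t_i/m_C$ with each rare label of its own cluster $C$. All other parameters are zero. The next lemma shows that CorrLog learns essentially this model.

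**Lemma 6.** *The scores defined by $\widetilde\Theta$ and $\Theta^\circ$ differ by at most $1/n$ on all of $\mathcal X\times\mathcal Y$.*

*Proof.* Write the CorrLog objective as $F+G$. Here $G\ge0$ is the sum of the loss terms of the rare labels, and $F$ consists of the loss terms of the detectors and all penalties.

First we show that $\Theta^\circ$ minimizes $F$. Its nonsmooth part is separable, so it suffices to check each coordinate. Let $\xi_i$ be the residual of detector $i$ under $\Theta^\circ$, and let $i$ belong to group $a$ and cluster $C$.

1. The feature weights of rare labels, and the weights between two rare labels, enter $F$ only through the penalty. Zero is optimal for them.

2. The optimality condition for $\beta_i$ is the same as in $F_i$.

3. For two detectors, the condition is $|\widehat{\mathbb E}[\xi_iy_j+\xi_jy_i]|\le\tau$. Lemma 5 gives $|\xi_i-\xi_i^*|\le2n^{-1/4}$, so Lemma 4(d) bounds the left side by $2\tau/3+o(1)$.

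4. For a rare label $j\in C$, the condition is
$$\widehat{\mathbb E}[\xi_iw_a]=\tau+2\lambda_2t_i/m_C.\tag{13}$$
This is the optimality condition for $t_i>0$ in $F_i$.

5. For a rare label $j\notin C$, the condition is $|\widehat{\mathbb E}[\xi_iy_j]|\le\tau$. The values $y_j$ and $w_a$ differ on exactly one or two training examples, all of them clean. On these examples $w_a=y_i$, so $\xi_iw_a\in[e^{-6B},2]$ by (2). By (13) and (8),
$$-\tau\le\tau-\frac8n\le\widehat{\mathbb E}[\xi_iy_j]\le\tau+\frac{2\lambda_2}{n^2}-\frac{2e^{-6B}}n\le\tau.$$

Next we show that $G(\Theta^\circ)$ is negligible. The field of a rare label $j\in C$ is $n$ times the average of $t_iy_i$ over the detectors of $C$. By Lemma 4(c), Lemma 5 and the agreement of labels on clean examples, every training example has
$$y_jh_j\ge n\big(t_0/7-n^{-1/4}\big)\ge n/100.$$
Hence $G(\Theta^\circ)\le me^{-n/50}$.

Since $\widetilde\Theta$ minimizes $F+G$, strong convexity of $F$ gives

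$$\min(\lambda_1,\lambda_2)\,\|\widetilde\Theta-\Theta^\circ\|^2\le F(\widetilde\Theta)-F(\Theta^\circ)\le me^{-n/50}.$$

The score is linear in $\Theta$, with a coefficient vector of norm at most $m$. The claim follows from $m\le2n^6$ and (8). ∎

### C. Lower Bound

It remains to compare the behavior of this model on training and test examples.

**Theorem 3.** *Let $\lambda_2,\epsilon>0$ satisfy $\lambda_2\epsilon\le1/20$. There are $c,\omega_0>0$, depending only on $\lambda_2$ and $\epsilon$, with the following property. Whenever $\lambda_1\max(1,\gamma^2)\le\omega_0$, there are a sample size $n\ge e^{cH}$ and a distribution with $m\le2n^6$ labels and $\mathcal O(\log n)$ features on which CorrLog satisfies, with probability at least $0.9$,*

$$\widetilde{\mathcal R}_\gamma\le11\lambda_2\epsilon\qquad\text{and}\qquad\mathcal R\ge1-1/n.$$

*Proof.* By averaging, we can fix code words for which the conclusions of Lemma 4 hold with probability at least $0.9$ over the sample.

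We first check the sample size. If $\gamma\ge1$, then (7) gives $\log n=\Omega((\lambda_1\gamma)^{-2})$, which is $\Omega(H)$ by (1). If $\gamma<1$, it gives $\log n=\Omega(\lambda_1^{-2}\log(e/\gamma))$. This is again $\Omega(H)$, because $\log(1+\epsilon^2/\gamma^2)\le\log(1+\epsilon^2)+2\log(1/\gamma)$. Also $D=\mathcal O(\log n)$ by (7).

Let $(x,y)$ be a clean training example. By (9), Lemma 4(a), Lemma 5 and (8), every detector satisfies

$$y_i\beta_i^{\circ T}x\ge\frac{B\Delta}2-n^{-1/4}\ge\frac52\gamma.$$

Under $\Theta^\circ$ the clusters do not interact, and the labels within each cluster agree. Moreover, $t_i\ge1/11$. Flipping $f$ detectors and $f'$ rare labels of a cluster $C$ therefore lowers the score by at least

$$2\Big(\frac52\gamma f+\frac{f'(nm_C-f)}{11m_C}\Big).\tag{14}$$

If $f\le nm_C/2$, the second term in the bracket is at least $f'n/22\ge2\gamma f'$. Otherwise $f'\le m_C\le2f/n$, and the first term is at least $2\gamma(f+f')$. In both cases (14) is at least $4\gamma(f+f')$.

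Summing over clusters shows that $\mu(x,y)\ge2\gamma$ under $\Theta^\circ$. By Lemma 6 and (8), $\mu(x,y)\ge\gamma$ under $\widetilde\Theta$. Lemma 4(b) now gives $\widetilde{\mathcal R}_\gamma\le11\tau$.

Consider next a clean test example of an unseen type $a$. The rare labels of group $a$ equal $+1$, but at most a fraction $1/(N-n)$ of the detectors in their cluster do. Their fields under $\Theta^\circ$ are thus at most $-n/20$. Flipping one of them raises the score by at least $n/10$. By Lemma 6, CorrLog misclassifies the example.

For a noisy test example, (12) shows that any given label vector has conditional probability at most $(5/8)^n$. Altogether,
$$1-\mathcal R\le n/N+(5/8)^n\le1/n.\qquad∎$$

Let $n^*$ be the least integer such that CorrLog satisfies $\mathbb P(\mathcal R>\widetilde{\mathcal R}_\gamma+0.1)\le0.1$ for all $n\ge n^*$, all $m$ and $D$, and all distributions. The two bounds determine the order of $\log n^*$.

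**Theorem 4.** *Fix $\lambda_2,\epsilon>0$ with $\lambda_2\epsilon\le1/20$. If $\lambda_1\max(1,\gamma^2)$ is sufficiently small, then*

$$\log n^*=\Theta(H)=\Theta\big(\lambda_1^{-2}\log(1+\gamma^{-2})\big),$$

*with constants that depend only on $\lambda_2$ and $\epsilon$.*

*Proof.* Theorem 3 gives $n^*\ge e^{cH}$. Theorem 2 gives $n^*=\mathcal O(e^{130H}+(\lambda_1\gamma)^{-2})$. In the stated range we have $H\ge1$ and $\lambda_1\epsilon\le1$. Bernoulli's inequality then gives $(\lambda_1\gamma)^{-2}\le e^H$, so $\log n^*=\mathcal O(H)$. ∎

**Remark 4.** The upper restriction on $\gamma$ is optimal up to a constant. Comparison with $\Theta=0$ gives $\lambda_1\sum_i\|\beta_i\|^2\le m\log2$. Taking $y'=-y$ then shows that CorrLog always has $\mu\le\sqrt{(\log2)/\lambda_1}$.

**Remark 5.** The margin must be normalized by the number of changed labels. In the example, flipping a nonempty proper part of a cluster cuts at least $m_C$ edges of a complete bipartite graph, at a cost of at least $2/11$. Flipping a whole cluster costs at least $5\gamma n^3\ge1$. Under $\widetilde\Theta$, clean training examples thus have unnormalized margin at least $1/6$. Fix a small $\lambda_1$ and let $\gamma\to0$ in the construction, so that $n\to\infty$. This contradicts Theorem 3 of [1] at margin $1/6$.

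**Remark 6.** The exponential comes from learning $q$ on the examples whose margins are counted. One can instead learn $\alpha$ on half of the sample and refit $\beta$ on the other half with $\alpha$ frozen. Theorem 1 then applies to the second half, at the cost of $m$ logistic regressions with offsets.

## V. Conclusion

A learned label prior can overfit, but only up to a sample size set by the regularization of the feature weights and by the margin. Beyond that size, joint prediction obeys a margin bound that is independent of the number of labels and of the complexity of the prior. For elastic net CorrLog the threshold is $e^{\Theta(H)}$, whereas for a prior fixed in advance it is polynomial.

These are worst-case statements, and the constants in the two exponents do not match. The upper bound holds for all parameter values. The lower bound requires a fixed $\epsilon>0$, $\lambda_2\epsilon\le1/20$ and small $\lambda_1\max(1,\gamma^2)$. Whether CorrLog with a pure $\ell_2$ penalty also has an exponential threshold remains open.
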